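\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Hf}{\mathcal{H}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{fact}{Fact}

\title{Online Optimization with Arbitrarily Many Objectives:\\ Blackwell Approachability in Every Normed Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online multiobjective optimization, a learner chooses mixed actions and tries to hold $d$ cumulative losses below the value she could secure if the adversary moved first. The standard regret bound, $O(\sqrt{T\ln d})$, is vacuous once $d$ is exponential in $T$. We show that the number of objectives can be removed altogether. If each objective can be learned on its own in $N$ rounds, then all of them can be met together in $2^N$ rounds, however many there are. This exponential cost is optimal. It follows that Blackwell's approachability theorem holds on a convex action set, at a rate uniform over all normed payoff spaces and all action sets of the adversary, if and only if that set admits no-regret linear optimization. We also determine the minimax regret. On a Euclidean ball it is $\Theta(\min\{\sqrt{T\ln d},\,T/\ln T\})$, and it is $(\pi+o(1))T/\ln T$ when $d$ is unrestricted. With $n$ actions it is $\Theta(\min\{\sqrt{T\ln d},\,T\ln n/\ln T\})$ for $n\le T\le \exp(n^{1/12})$, and it never exceeds $8T^{1-1/n}$.
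\end{abstract}

\section{Introduction}

We study a repeated game in which a learner is judged on many objectives at once. In each round she chooses a mixed action $x^t$, an adversary replies with $y^t$, and every objective $j\in J$ charges her $\ell_j(x^t,y^t)\in[-1,1]$. Her benchmark is the \emph{Adversary-Moves-First} (AMF) value
\[
w_A=\sup_{p}\,\inf_{x}\,\sup_{j\in J}\ \ell_j(x,p),
\]
where $p$ ranges over the adversary's mixed actions. Lee, Noarov, Pai and Roth \cite{LNPR} showed that with $|J|=d$ she can keep every cumulative loss below $Tw_A+4\sqrt{T\ln d}$. From this one bound they derived no-regret learning, multicalibration, multicalibeating and approachability of polytopes.

Their algorithm, like Blackwell's \cite{Blackwell}, works by learning which objectives are in danger. It therefore needs the \emph{family} of objectives to be learnable, and $\ln d$ measures the cost. We ask whether this requirement belongs to the problem or only to the method. Suppose that every objective is simple, but that the family is arbitrarily rich. Can the learner still reach $w_A$?

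She can. Let $\Rad_N(\ell_j)$ be the sequential Rademacher complexity of the \emph{single} objective $\ell_j$, the usual measure of its regret over $N$ rounds. We show that for every set $J$ and against every adversary, the learner can guarantee
\[
\sup_{j\in J}\ \frac1T\sum_{t=1}^T\ell_j(x^t,y^t)\ \le\ w_A+O\!\left(\sup_{j\in J}\frac{\Rad_N(\ell_j)+1}{N}\right),\qquad N=\lfloor\log_2T\rfloor .
\]
So the average regret for all objectives at horizon $2^N$ is controlled by the average regret for one objective at horizon $N$. The exponential gap between the two horizons is necessary. The algorithm is deterministic, keeps no weights on the objectives, and computes one response to a known distribution per round. We develop this principle in three directions.

\paragraph{The Optimal Dependence on the Number of Objectives:} For the two standard action sets we find the minimax regret for every $d$ (Theorem~\ref{thm:minimax}). On a Euclidean ball it grows as $\sqrt{T\ln d}$ until it reaches order $T/\ln T$, and then stops growing. Its limiting value is $(\pi+o(1))T/\ln T$. With $n$ actions and $n\le T\le\exp(n^{1/12})$, it stops at order $T\ln n/\ln T$. A second algorithm has regret $8T^{1-1/n}$ at every horizon, so the rate is polynomial for each fixed $n$. In particular, a learner with two actions has regret $8\sqrt T$ against any number of objectives.

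\paragraph{Blackwell Approachability in Every Normed Space:} Blackwell's theorem says that a convex set is approachable if the learner can reach it in response to each mixed action of the adversary. The existing proofs use the geometry of either the payoff space or the adversary's action set. We show that the learner's action set alone suffices, and we identify exactly which action sets do: those on which online linear optimization has sublinear regret (Theorem~\ref{thm:blackwell}).

\paragraph{From Batch Guarantees to Online Guarantees:} Take any batch algorithm whose predictors lie in a class of finite Littlestone dimension. We turn it into an online algorithm whose joint distribution of contexts, predictions and labels is close \emph{in total variation} to an average of the batch algorithm's in-sample distributions (Theorem~\ref{thm:batch}). Every convex in-sample guarantee then transfers to adversarial data at once. Multicalibration is an example.

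\medskip
Our guarantees concern the loss of the point or mixture that the learner chooses, as in the main framework of \cite{LNPR}. They cannot hold for sampled actions, or for games that change arbitrarily between rounds (Remark~\ref{rem:scope}). We do not determine the exact exponent for fixed $n$ and $T\to\infty$.

\subsection{Additional Related Work}

One route to approachability runs a no-regret algorithm over linear functionals of the payoff \cite{Blackwell,ABH,LNPR}. It extends to Hilbert spaces \cite{Lehrer} and to spaces with a uniform martingale law of large numbers. Rakhlin, Sridharan and Tewari \cite{RST11} prove the latter extension, and show that the condition is necessary when sampled actions are scored. Dann et al.\ \cite{Dann} remove the dependence on the payoff dimension at the price of depending on the dimensions of \emph{both} players' action sets. Bernstein and Shimkin \cite{BS} introduced approachability from a response map, with Euclidean payoffs.

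A second route responds to calibrated forecasts of the adversary; see \cite{Perchet}. It requires calibration to be possible on the adversary's action set. Building on the reductions from swap regret to external regret in \cite{DDFG,PR}, Peng \cite{Peng} and Fishelson, Golowich, Mohri and Schneider \cite{FGMS} obtained calibration in high dimension.

The closest work is that of Fishelson and Mohri \cite{FM}. Their forecaster stores harmonically weighted averages of past outcomes and predicts with a mixture of the stored averages. Algorithm~1 below is a tapered version of this scheme, followed by a response map, and we claim no novelty for the weights. Our starting observation is that the scheme remains useful when calibration is impossible, because each objective can be analyzed in a geometry of its own. Applied to the forecaster of \cite{FGMS}, which does not depend on the norm, the same observation would give a qualitative form of our general upper bound. We have not seen this consequence noted. Lemma~\ref{lem:search}, the lower bounds, the characterization and the polynomial-rate algorithm require separate arguments.

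Predicting at a random time scale goes back at least to Drucker \cite{Drucker}. Lemma~\ref{lem:search} is an averaged form of the classical fact that $2^N$ thresholds contain a Littlestone tree of depth $N$. Assos et al.\ \cite{Assos} use that fact for single-objective learning with an offline oracle. Tree-structured adversaries, which we use in Appendix~\ref{app:lower}, also appear in the swap regret lower bounds of \cite{DDFG,PR}.

\section{General Framework}

\subsection{The Setting}

A \emph{game} consists of arbitrary nonempty sets $\A$, $\Y$, $J$ and functions $\ell_j:\A\times\Y\to[-1,1]$ for $j\in J$. We write $\Delta S$ for the finitely supported distributions on a set $S$. We extend each $\ell_j$ bilinearly to $\Delta\A\times\Delta\Y$, and put $\ell_\chi=\E_{j\sim\chi}\ell_j$ for $\chi\in\Delta J$. In each round $t\in[T]$, where $T\ge2$:
\begin{enumerate}
\item The Learner chooses $x^t\in\Delta\A$.
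\item The Adversary sees $x^t$, then chooses and reveals $y^t\in\Y$.
\item Objective $j$ accumulates the loss $\ell_j(x^t,y^t)$.
\end{enumerate}
When $\A$ is convex and the losses are affine on it, we identify a mixture with its mean.

\begin{definition}[AMF value and regret \cite{LNPR}]
The AMF value of the game and the Learner's AMF regret are
\[
w_A:=\sup_{p\in\Delta\Y}\ \inf_{x\in\Delta\A}\ \sup_{j\in J}\ell_j(x,p),
\qquad
R^T:=\sup_{j\in J}\sum_{t=1}^T\ell_j(x^t,y^t)-Tw_A .
\]
A \emph{response map} is any function $\Psi:\Delta\Y\to\Delta\A$. It is \emph{near-optimal} if $\sup_j\ell_j(\Psi(p),p)\le w_A+1/T$ for all $p$.
\end{definition}

A near-optimal response map always exists. We assume nothing about its continuity.

\begin{definition}[Complexity of one objective \cite{RST15}]
The sequential Rademacher complexity of $\ell:\A\times\Y\to[-1,1]$ is
\[
\Rad_N(\ell):=\sup_{\mathbf y}\ \E_{\sigma}\ \sup_{a\in\A}\ \sum_{i=1}^N\sigma_i\,\ell\big(a,\mathbf y_i(\sigma_1,\dots,\sigma_{i-1})\big),
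\]
where $\sigma$ is uniform on $\{\pm1\}^N$ and $\mathbf y$ ranges over sequences of maps $\mathbf y_i:\{\pm1\}^{i-1}\to\Y$.
\end{definition}

Consider the scalar problem in which the Adversary may present any of the losses $\pm\ell(\cdot,y)$. Random signs show that $\Rad_N(\ell)$ is at most the $N$-round external regret of any algorithm for this problem. This is the sense in which we ask an objective to be learnable on its own. We will use two standard facts.

\begin{fact}[Maximal inequality]\label{fact:max}
For $M$ sequences $(v_{e,i})_{i\le N}$ with values in $[-1,1]$, where $v_{e,i}$ depends only on $\sigma_1,\dots,\sigma_{i-1}$, we have $\E\max_{e\le M}\sum_i\sigma_iv_{e,i}\le\sqrt{2N\ln M}$.
\end{fact}

\begin{fact}[Minimax theorem]\label{fact:minimax}
Let $\X$ be a finite-dimensional compact convex set, and let $S$ be a uniformly bounded family of affine functions on $\X$. Then $\min_{x\in\X}\sup_{f\in S}f(x)=\sup_{\nu\in\Delta S}\min_{x\in\X}\E_{f\sim\nu}f(x)$.
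\end{fact}

\subsection{General Algorithm}

Fix a window length $2\le K\le T$, and define a probability distribution on lags by
\[
h_k:=\frac1Z\Big(\frac1k-\frac1K\Big)\quad(k\in[K]),\qquad Z:=\sum_{k=2}^K\frac1k .
\]
The Learner responds to an average of the Adversary's past actions, and plays an average of her past responses.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Algorithm 1: Harmonic Responses}

\smallskip
Fix any $y^0\in\Y$. For $t\le0$, put $y^t:=y^0$ and $r^t:=\Psi(\delta_{y^0})$.

For rounds $t=1,\dots,T$:
\begin{enumerate}
\item Form $p^t:=\sum_kh_k\,\delta_{y^{t-k}}$ and compute $r^t:=\Psi(p^t)$.
\item Play $x^t:=\sum_kh_k\,r^{t-k}$ and observe $y^t$.
\end{enumerate}
\end{minipage}}
\end{center}

Each response is designed for the actions that precede it, and is used, with the same weights, against the actions that follow it. The analysis measures this asymmetry one objective at a time.

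\begin{definition}[Asymmetry]
Fix a transcript and an objective $\ell$. For real $v$, let $\langle v\rangle\in[T]$ be congruent to $\lfloor v\rfloor$ modulo $T$. Define
\[
F(k):=\sum_{\tau=1}^T\ell\big(r^\tau,y^{\langle\tau+k\rangle}\big)\quad(k\in\mathbb Z),
\qquad
\Hf(\ell):=\sum_{k=1}^K\Big(\frac1k-\frac1K\Big)\big(F(k)-F(-k)\big).
\]
\end{definition}

\begin{lemma}\label{lem:asym}
For every transcript of Algorithm 1 and every objective $\ell$,
\[
\Big|\sum_{t=1}^T\ell(x^t,y^t)-\sum_{t=1}^T\ell(r^t,p^t)\Big|\le\frac{|\Hf(\ell)|+2K}{Z}.
\]
\end{lemma}

\begin{proof}
The two sums are $\sum_kh_k\sum_t\ell(r^{t-k},y^t)$ and $\sum_kh_k\sum_t\ell(r^t,y^{t-k})$. The inner sums agree with $F(k)$ and $F(-k)$, respectively, in all but $k$ terms. Replacing them costs at most $4\sum_kkh_k=2(K-1)/Z$ in total.
\end{proof}

The next lemma is the key step. If an objective can tell the past of a response from its future, then it can locate that response by binary search. A binary search is a tree of the kind that defines $\Rad_N$.

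\begin{lemma}\label{lem:search}
If $K=2^N$, then $|\Hf(\ell)|\le T\big(2\ln2\cdot\Rad_N(\ell)+4\big)$ for all sequences $(r^t)$ and $(y^t)$.
\end{lemma}

\begin{proof}
For $u\ge0$ and $W>0$, with $v$ uniform on $[0,T)$, let
\[
f(u):=\E_v\Big[\ell\big(r^{\langle v\rangle},y^{\langle v+u\rangle}\big)-\ell\big(r^{\langle v\rangle},y^{\langle v-u\rangle}\big)\Big],
\qquad
D(W):=\frac1W\int_0^Wf(u)\,du .
\]
At integers, $f(k)=(F(k)-F(-k))/T$, and $f$ is linear between consecutive integers. Also $f(0)=0$ and $|f|\le2$.

\emph{Step 1: Binary search.} Fix $\lambda\in[1,2)$. Draw $c$ uniformly from $[0,T)$, and then $v$ uniformly from $[c,c+\lambda2^N)$. Bisect this interval $N$ times, always keeping the half that contains $v$. Let $m_i$ be the $i$th midpoint, and let $\sigma_i=\mathrm{sign}(m_i-v)$. Given $c$, the signs are independent and uniform, and $m_i$ is a function of $\sigma_1,\dots,\sigma_{i-1}$. Applying the definition of $\Rad_N$ to both $\sigma$ and $-\sigma$ gives
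\[
\Big|\E\sum_{i=1}^N\sigma_i\,\ell\big(r^{\langle v\rangle},y^{\langle m_i\rangle}\big)\Big|\le\Rad_N(\ell).
\]
Modulo $T$, the point $v$ is uniform and independent of $v-c$. The displacement $m_i-v$ is a function of $v-c$, and is uniform between $-\lambda2^{N-i}$ and $\lambda2^{N-i}$. So the $i$th term has expectation $D(\lambda2^{N-i})/2$, and
\[
\Big|\sum_{i=0}^{N-1}D(\lambda2^i)\Big|\le2\Rad_N(\ell).
\]

\emph{Step 2: Averaging over scales.} Integrate against $d\lambda/\lambda$ on $[1,2)$. With $\kappa(u):=(1/\max\{u,1\}-1/K)_+$, Fubini's theorem gives
\[
\Big|\int_0^\infty f(u)\kappa(u)\,du\Big|=\Big|\int_1^KD(W)\,\frac{dW}W\Big|\le2\ln2\cdot\Rad_N(\ell).
\]

\emph{Step 3: Returning to integers.} By piecewise linearity, the integral equals $\sum_{k\ge1}f(k)\bar\kappa_k$, where $\bar\kappa_k$ is a weighted average of $\kappa$ over $[k-1,k+1]$. Since $\kappa$ is nonincreasing,
\[
\sum_{k\ge1}|\bar\kappa_k-\kappa(k)|\le\sum_{k\ge1}\big(\kappa(k-1)-\kappa(k+1)\big)\le2 .
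\]
Hence $\Hf(\ell)/T=\sum_{k\ge1}f(k)\kappa(k)$ differs from the integral by at most $4$.
\end{proof}

\begin{theorem}[Regret with arbitrarily many objectives]\label{thm:main}
Let $N=\lfloor\log_2T\rfloor$, and run Algorithm 1 with $K=2^N$ and any response map. On every transcript, for all $j\in J$ simultaneously,
\[
\frac1T\Big|\sum_{t=1}^T\ell_j(x^t,y^t)-\sum_{t=1}^T\ell_j(r^t,p^t)\Big|\le\frac{3\Rad_N(\ell_j)+12}{N}.
\]
If the response map is near-optimal, then $R^T\le1+T\big(3\sup_j\Rad_N(\ell_j)+12\big)/N$.
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:asym} and~\ref{lem:search}, using $K\le T$ and $Z\ge N/2$. Both lemmas hold for every transcript, so no union bound over $j$ is needed. Near-optimality gives $\sum_t\ell_j(r^t,p^t)\le Tw_A+1$ for every $j$.
\end{proof}

In the typical case $\Rad_m(\ell_j)\le\rho\sqrt m$ with $\rho\ge1$, the regret is $O(\rho T/\sqrt{\ln T})$. This is optimal.

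\begin{theorem}[The exponential cost is necessary]\label{thm:tight}
Let $1\le\rho\le\sqrt{2\ln(T+1)}$. There is a finite game with $\Rad_m(\ell_j)\le\rho\sqrt m$ for all $m$ and $j$, in which every Learner has worst-case regret $R^T\ge\rho T/\sqrt{8\ln(T+1)}$.
\end{theorem}

\begin{proof}
\emph{Setting up the game.} Let $\A=J=\{\pm1\}^T$, and let $\Y$ consist of the nonempty sign strings of length at most $T$. Write $[\![a]\!]$ for the set of nonempty prefixes of $a$. Let $\ell_j(a,y)$ be $0$ on $[\![j]\!]\cap[\![a]\!]$, be $1$ on $[\![j]\!]\setminus[\![a]\!]$, and be $-1$ outside $[\![j]\!]$.

\emph{Bounding the AMF value.} Given $p$, respond with an $a$ that maximizes $p([\![a]\!])$. For every $j$,
\begin{equation}\label{eq:heaviest}
\ell_j(a,p)\le p\big([\![j]\!]\setminus[\![a]\!]\big)-p\big([\![a]\!]\setminus[\![j]\!]\big)=p([\![j]\!])-p([\![a]\!])\le0 .
\end{equation}

\emph{Bounding the regret.} The Adversary draws $j$ uniformly and plays its prefixes in order. The last bit of $y^t$ is independent of $x^t$, so $\E\ell_j(x^t,y^t)\ge1/2$.

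For fixed $j$, the function $\ell_j(a,\cdot)$ depends only on the length of the common prefix of $a$ and $j$. There are $T+1$ such functions, so $\Rad_m(\ell_j)\le\sqrt{2m\ln(T+1)}$ by Fact~\ref{fact:max}. Now multiply all losses by $\rho/\sqrt{2\ln(T+1)}$.
\end{proof}

\begin{remark}\label{rem:scope}
Sampled actions cannot obey such a bound. Take $\A=\{\pm1\}$ and $\ell_j(a,y)=a\,j(y)$ for all $j:\Y\to\{\pm1\}$. The uniform mixture has zero loss, but if the $y^t$ are distinct then some objective charges the sampled actions $T$.

Environments announced before each round, as in \cite{LNPR}, are covered by taking $\A$ to be a class of policies and including the environment in $y$. The complexity of the policy class then matters, and it must. Predicting bits with $2^T$ experts is a changing two-action game with linear regret.
\end{remark}

\section{Minimax Rates for Balls and Finite Action Sets}

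In a \emph{ball game}, $\A$ is the unit ball of a Hilbert space and every $\ell_j(\cdot,y)$ is affine. Since the losses lie in $[-1,1]$, their gradients have norm at most $1$. In an \emph{$n$-action game}, $|\A|=n\ge2$.

\subsection{Upper Bounds}

Here the asymmetry is a bilinear form in the discrete Hilbert transform, and classical estimates improve on Lemma~\ref{lem:search}.

\begin{fact}[M.~Riesz; the constant is from \cite{BK}]\label{fact:riesz}
For $q\ge2$, convolution with the kernel $(1/k)_{k\ne0}$ has norm $\pi\cot(\pi/2q)\le2q$ on $\ell^q(\mathbb Z)$.
\end{fact}

\begin{theorem}\label{thm:upper}
Every objective satisfies $|\Hf(\ell_j)|\le\pi T$ in a ball game, and $|\Hf(\ell_j)|\le2e(2+\ln n)T$ in an $n$-action game. Hence Algorithm 1, with $K=\min\{T,\lceil T/\ln T\rceil\}$ and a near-optimal response map, guarantees
\[
R^T\le(\pi+o(1))\frac T{\ln T}\qquad\text{and}\qquad R^T=O\Big(\frac{T\ln n}{\ln T}\Big),\quad\text{respectively.}
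\]
\end{theorem}

\begin{proof}
For a $T$-periodic sequence $g$, put $(Hg)(\tau):=\sum_{k=1}^K(\frac1k-\frac1K)\big(g(\tau+k)-g(\tau-k)\big)$.

\emph{Ball games.} Let $g(s)$ be the gradient of $\ell_j(\cdot,y^s)$. The constant terms cancel in $F(k)-F(-k)$, so $\Hf(\ell_j)=\sum_\tau r^\tau\cdot(Hg)(\tau)$. The Fourier multiplier of $H$ is $2i\sum_{k\le K}(1-k/K)\sin(k\omega)/k$. This sum is a Fej\'er mean of the function $(\pi-\omega)/2$ on $(0,2\pi)$, so the multiplier has modulus at most $\pi$. Parseval's identity and Cauchy--Schwarz give $|\Hf(\ell_j)|\le\pi T$.

\emph{Finite action sets.} The taper $(1-|k|/K)_+$ is an average of characters $e^{ik\omega}$, weighted by the Fej\'er kernel. So the tapered kernel also obeys the bound $2q$ of Fact~\ref{fact:riesz}. The bound passes to periodic sequences by applying it to arbitrarily many consecutive periods. Put $g_a(s):=\ell_j(a,y^s)$ and $q:=2+\ln n$. H\"older's inequality gives
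\[
|\Hf(\ell_j)|\le\sum_{\tau=1}^T\max_a|(Hg_a)(\tau)|\le T^{1-1/q}\Big(\sum_a\|Hg_a\|_q^q\Big)^{1/q}\le2q\,n^{1/q}\,T\le2eqT .
\]
The regret bounds follow from Lemma~\ref{lem:asym}, since $Z=(1-o(1))\ln T$ and $K=o(T)$.
\end{proof}

\begin{remark}
The regret bound for balls also holds for convex $1$-Lipschitz losses, with the Learner playing the mean of $x^t$. In the analysis, replace $\ell_j(\cdot,y^t)$ by a tangent at the point played. This preserves her loss and can only lower the terms $\ell_j(r^\tau,p^\tau)$. Tangents are bounded by $3$, so the only change is from $2K$ to $6K$ in Lemma~\ref{lem:asym}.
\end{remark}

For long horizons a different algorithm is much faster. Like that of \cite{LNPR}, it plays a minimax strategy against a surrogate loss in each round. Its surrogate, however, is built from a net of the Learner's actions, and does not involve the entropy of the objectives.

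\begin{theorem}[A polynomial rate]\label{thm:poly}
In every $n$-action game the Learner can guarantee $R^T\le8T^{1-1/n}$.
\end{theorem}

\begin{proof}
Let $\epsilon:=6T^{-1/n}$. We may assume $\epsilon\le2$, since otherwise the bound exceeds $2T$. By a volume comparison, $\Delta\A$ has an $\ell_1$ $\epsilon$-net $\Net$ of size at most $(1+4/\epsilon)^{n-1}\le T^{1-1/n}$.

\emph{Defining the surrogate loss.} For $z\in\Net$ and $\chi\in\Delta J$, let
\[
\phi_z(\chi):=\Big(\sup_{y\in\Y}\ell_\chi(z,y)-w_A\Big)_+\in[0,2].
\]
Each $\phi_z$ is convex. By Fact~\ref{fact:minimax}, $\min_x\sup_y\ell_\chi(x,y)=\sup_p\min_x\ell_\chi(x,p)\le w_A$. So for every $\chi$, some $z\in\Net$ has $\phi_z(\chi)\le\epsilon$. Define
\[
S^t(\chi):=\sum_{s\le t}\big(\ell_\chi(x^s,y^s)-w_A\big),
\qquad
\Phi^t:=\sup_{\chi\in\Delta J}\Big[S^t(\chi)-\sum_{z\in\Net}\phi_z(\chi)\Big].
\]
Then $\Phi^0\le0$ and $R^T\le\Phi^T+2|\Net|$. The Learner plays an $x^t$ that minimizes $\sup_{y^t}\Phi^t$.

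\emph{Bounding its increase.} By Fact~\ref{fact:minimax}, the value she secures is
\[
\sup_{\nu\in\Delta(\Y\times\Delta J)}\ \min_x\ \E_{(y,\chi)\sim\nu}\Big[S^{t-1}(\chi)+\ell_\chi(x,y)-w_A-\sum_{z\in\Net}\phi_z(\chi)\Big].
\]
Fix $\nu$ and let $\bar\chi:=\E_\nu\chi$. Choose $x=z^*$, where $\phi_{z^*}(\bar\chi)\le\epsilon$. The new loss $\ell_\chi(z^*,y)-w_A$ is at most $\phi_{z^*}(\chi)$, so that one penalty pays for it. Applying Jensen's inequality to the other penalties bounds the expectation by
\[
S^{t-1}(\bar\chi)-\sum_{z\ne z^*}\phi_z(\bar\chi)\le\Phi^{t-1}+\epsilon .
\]
Therefore $R^T\le\epsilon T+2|\Net|\le8T^{1-1/n}$.
\end{proof}

\subsection{Matching Lower Bounds}

Let $V_{\rm ball}(T,d)$ be the supremum of the minimax AMF regret over ball games of any finite dimension, with $\Y$ finite and $|J|\le d$. Define $V_n(T,d)$ in the same way for $n$-action games. The Learner knows the game in advance.

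\begin{theorem}[Minimax regret]\label{thm:minimax}
For $T,d\ge2$, with absolute implied constants:
\begin{enumerate}
\item $V_{\rm ball}(T,d)=\Theta\big(\min\{\sqrt{T\ln d},\ T/\ln T\}\big)$.
\item $V_n(T,d)=\Theta\big(\min\{\sqrt{T\ln d},\ T\ln n/\ln T,\ T\}\big)$, provided that $n$ exceeds an absolute constant and $T\le\exp(n^{1/12})$.
\item $V_{\rm ball}(T,d)=(\pi+o(1))\,T/\ln T$ as $T\to\infty$, uniformly over $d\ge2^T$.
\end{enumerate}
\end{theorem}

The upper bounds combine Theorem~\ref{thm:upper}, the trivial bound $2T$, and the bound $4\sqrt{T\ln d}$ for $T\ge\ln d$ from \cite[Theorem 2.1]{LNPR}. We prove the lower bound in part~3 here, and those in parts~1 and~2 in Appendix~\ref{app:lower}. Both arguments use the following consequence of Fact~\ref{fact:minimax}: in these games, $w_A\le0$ provided that
\begin{equation}\label{eq:dual}
\text{for every $\chi\in\Delta J$ there is an $x$ with $\ell_\chi(x,y)\le0$ for all $y\in\Y$.}
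\end{equation}

\begin{proof}[Proof of the lower bound in part 3]
We use the square-root factorization of the triangular all-ones matrix, familiar from private counting \cite{FHU}. Let $a_i:=4^{-i}\binom{2i}i$ be the coefficients of $(1-z)^{-1/2}$. Then $\sum_{i=0}^ma_ia_{m-i}=1$ for every $m$. Since $a_i^2\sim1/(\pi i)$,
\[
\gamma:=\Big(\sum_{i=0}^{T-1}a_i^2\Big)^{-1}=\frac{\pi+o(1)}{\ln T}.
\]
Put $\eta:=\sqrt\gamma$, and take $T$ large enough that $\eta<1/2$.

\emph{Setting up the game.} The objectives are the strings $c\in\{\pm1\}^T$. The Adversary's actions are the nonempty sign strings $b$ of length $|b|\le T$. The vectors
\[
g_s(c):=\eta\sum_{i=s}^Ta_{i-s}c_ie_i,
\qquad
x(b):=\eta\sum_{i=1}^{|b|}a_{|b|-i}b_ie_i
\]
lie in the unit ball of $\mathbb R^T$. If $s\le|b|$, then $g_s(c)\cdot x(b)$ is $\gamma$ times a fixed convex combination of the products $c_ib_i$ with $s\le i\le|b|$. Otherwise it is $0$. Define losses in $[-1,1]$ by
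\[
(1+3\eta)\,\ell_c(x,b):=\gamma(1-2\eta)-g_{|b|}(c)\cdot x-2\eta\cdot1\{b\text{ is not a prefix of }c\}.
\]

\emph{Bounding the AMF value.} Given $\chi$, call a string \emph{heavy} if it is a prefix of $c\sim\chi$ with probability at least $1-\eta$. The heavy strings are exactly the prefixes of a longest one, $b^*$, which may be empty. Take $x=x(b^*)$. We have $\E_\chi c_ib^*_i\ge1-2\eta$ for $i\le|b^*|$, so $\ell_\chi(x,b)\le0$ when $b$ is heavy. When $b$ is not heavy, $(1+3\eta)\ell_\chi(x,b)\le\gamma+\gamma-2\eta^2=0$. This proves \eqref{eq:dual}.

\emph{Bounding the regret.} The Adversary draws $c$ uniformly and plays its prefixes in order. Then $x^t$ is independent of $c_t,\dots,c_T$, so $\E[g_t(c)\cdot x^t]=0$. The expected loss on objective $c$ is therefore $T\gamma(1-2\eta)/(1+3\eta)=(\pi-o(1))T/\ln T$.
\end{proof}

Part 2 also shows that the exponent in Theorem~\ref{thm:poly} must deteriorate polynomially in $n$. Taking $T=\lfloor\exp(n^{1/12})\rfloor$, any bound $\mathrm{poly}(n)\,T^{1-a(n)}$ that holds for all $d$ has $a(n)=O(n^{-1/12}\ln n)$.

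\section{Blackwell Approachability in Every Normed Space}

\paragraph{Setting} The Learner chooses points of a convex set $\X$ in the unit ball of a normed space. The Adversary's action set $\Y$ is arbitrary. The payoff $u(x,y)$ lies in the unit ball of another normed space $E$, and is affine and $1$-Lipschitz in $x$. A convex set $C\subseteq E$ is \emph{response-satisfiable} if for every $p\in\Delta\Y$ some $x\in\X$ has $u(x,p)\in C$. The Learner wants $\bar u^T:=\frac1T\sum_tu(x^t,y^t)$ to be close to $C$.

Let $\Rad_N(\X)$ be the complexity of the single objective $(x,g)\mapsto g(x)$, where $g$ ranges over linear functionals of norm at most $1$. It is within a factor of two of the minimax regret of online linear optimization on $\X$. We call $\X$ \emph{online learnable} if $\Rad_N(\X)=o(N)$. For example, the unit ball of a Banach space is online learnable exactly when the space is superreflexive \cite{Pisier}.

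\begin{fact}[Sequential fat-shattering \cite{RST15}]\label{fact:fat}
If $\X$ is not online learnable, there is a $\gamma\in(0,1]$ with the following property. For every $T$ there are functionals $g_b$ of norm at most $1$ and numbers $\xi_b\in[-1,1]$, indexed by sign strings of length less than $T$, and points $x_a\in\X$ for $a\in\{\pm1\}^T$, such that $a_t\big(g_{a_{<t}}(x_a)-\xi_{a_{<t}}\big)\ge\gamma$ for all $a$ and $t$.
\end{fact}

\begin{theorem}[Approachability in every normed space]\label{thm:blackwell}
The following are equivalent:
\begin{enumerate}
\item $\X$ is online learnable.
\item There is a sequence $\epsilon_T\to0$, depending only on $\X$, such that for all $E$, $\Y$, $u$, all response-satisfiable convex sets $C$ and all $T$, the Learner can guarantee $\mathrm{dist}(\bar u^T,C)\le\epsilon_T$.
\end{enumerate}
One can always take $\epsilon_T=(3\Rad_N(\X)+12)/N$ with $N=\lfloor\log_2T\rfloor$. For a Hilbert ball one can take $\epsilon_T=(\pi+o(1))/\ln T$, and the constant $\pi$ is optimal. For the simplex in $\ell_1^n$ one can take $\epsilon_T=\min\{O(\ln n/\ln T),\,16T^{-1/n}\}$.
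\end{theorem}

\begin{proof}
\emph{Sufficiency.} Use one objective $\ell_\varphi:=\varphi\circ u$ for each $\varphi$ in the unit ball of $E^*$. By the Hahn--Banach theorem, $\ell_\varphi(\cdot,y)$ is a constant plus a linear functional of norm at most $1$. Constants contribute nothing to $\Rad_N$, so $\Rad_N(\ell_\varphi)\le\Rad_N(\X)$. Choose $\Psi$ with $u(\Psi(p),p)\in C$ for all $p$. Taking the supremum over $\varphi$ in Theorem~\ref{thm:main} gives
\[
\Big\|\bar u^T-\frac1T\sum_{t=1}^Tu(r^t,p^t)\Big\|\le\frac{3\Rad_N(\X)+12}N .
\]
The second average lies in $C$ by convexity.

\emph{The sharper rates.} The two logarithmic rates follow in the same way from Lemma~\ref{lem:asym} and Theorem~\ref{thm:upper}. For the polynomial rate, intersect $C$ with the unit ball and use the objectives $\frac12(\varphi\circ u-\sup_C\varphi)$. Their AMF value is at most $0$, and the supremum of their average losses is $\frac12\mathrm{dist}(\bar u^T,C)$. Now apply Theorem~\ref{thm:poly}. Optimality of $\pi$ follows from the game in part~3 of Theorem~\ref{thm:minimax}, with $E=\ell_\infty(J)$ and $C$ the nonpositive orthant.

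\emph{Necessity.} Suppose that $\X$ is not online learnable, and take the objects of Fact~\ref{fact:fat}. Let $J$ and $\Y$ be as in Theorem~\ref{thm:tight}, let $E=\ell_\infty(J)$, and let $C$ be the nonpositive orthant. For a string $y=(b,\sigma)$ with last bit $\sigma$, define
\[
u_j(x,y):=\begin{cases}\frac13\big(\gamma-\sigma(g_b(x)-\xi_b)\big)&\text{if }y\in[\![j]\!],\\[2pt]-1&\text{otherwise.}\end{cases}
\]
Then $|u_j|\le1$, and $u_j(x_a,y)\le0$ for $y\in[\![j]\!]\cap[\![a]\!]$. The computation \eqref{eq:heaviest} shows that $C$ is response-satisfiable. If the Adversary plays the prefixes of a uniformly random $j$, then $\E u_j(x^t,y^t)=\gamma/3$ in every round. So $\epsilon_T\ge\gamma/3$ for every $T$.
\end{proof}

Since $C$ is convex, restarting on blocks of doubling length gives a single strategy with $\mathrm{dist}(\bar u^T,C)\to0$ along the block endpoints. Restarting on blocks of lengths $2,3,4,\dots$ gives convergence along all $T$.

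\section{From Batch Guarantees to Online Guarantees}

\paragraph{Warm-up: Swap Regret} Given a loss $\ell$, take one objective $\frac12\big(\ell(a,y)-\ell(\mu(a),y)\big)$ for each map $\mu:\A\to\A$. Each has complexity at most $\Rad_N(\ell)$, and approximate best responses show that $w_A\le0$. Theorem~\ref{thm:main} therefore gives sublinear swap regret whenever $\Rad_N(\ell)=o(N)$. This conclusion is due to \cite{DDFG,PR}, whose rates for finitely many experts are better. Our derivation shows that it needs no structure special to swaps.

\paragraph{Setting} Now the Adversary chooses a context $\theta^t\in\Theta$ and a label $b^t$. A \emph{batch algorithm} maps each finitely supported distribution on context--label pairs to a predictor in a class $\F$ of functions on $\Theta$. We use it as the response map in Algorithm~1, with $\A=\F$.

Say that $\F$ is \emph{simulated by $M$ experts for $N$ rounds} if there are $M$ deterministic online rules such that, for every $f\in\F$ and every sequence of $N$ contexts, one of the rules reproduces the predictions of $f$. A $k$-valued class of Littlestone dimension $L$ is simulated by $(kN+1)^L$ experts \cite{BPS,DSBS}.

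\begin{theorem}[Transfer in total variation]\label{thm:batch}
Let $N=\lfloor\log_2T\rfloor$ and $K=2^N$, and suppose that $\F$ is simulated by $M$ experts for $N$ rounds. With $t$ uniform on $[T]$, let $Q_{\rm online}$ be the law of $(\theta^t,f(\theta^t),b^t)$ for $f\sim x^t$. Let $Q_{\rm batch}$ be the law of $(\theta,r^t(\theta),b)$ for $(\theta,b)\sim p^t$. Then on every transcript,
\[
\|Q_{\rm online}-Q_{\rm batch}\|_1\le3\sqrt{\frac{2\ln M}N}+\frac{12}N .
\]
\end{theorem}

\begin{proof}
For \emph{every} $[-1,1]$-valued function $\psi$ of triples, take the objective $\ell_\psi(f,(\theta,b)):=\psi(\theta,f(\theta),b)$. Running the experts along the paths of a tree and applying Fact~\ref{fact:max} gives $\Rad_N(\ell_\psi)\le\sqrt{2N\ln M}$. Take the supremum over $\psi$ in Theorem~\ref{thm:main}.
\end{proof}

If the batch algorithm's in-sample distribution always lies in some convex set, then so does $Q_{\rm batch}$. The online algorithm approaches every such set, without being told which ones matter.

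\paragraph{Example: Multicalibration} Let labels lie in $[0,1]$, fix $m$ prediction buckets, and let $\G$ be a family of groups of Littlestone dimension $L$. A distribution of triples $(\theta,v,b)$ is $\alpha$-multicalibrated if $|\E[1_{\theta\in g}1_{v\in I}(b-v)]|\le\alpha$ for every $g\in\G$ and every bucket $I$. This is a convex condition.

The batch algorithm of \cite{HKRR} starts from a constant predictor, repeatedly finds a violated pair $(g,I)$, and shifts the affected predictions by $\pm\alpha$, clipping to $[0,1]$. Each update lowers the squared error by at least $\alpha^2$. Its output is thus described by at most $\alpha^{-2}$ groups, buckets and signs. Simulating each group separately gives $\ln M=O\big(\alpha^{-2}(L\ln(2N+1)+\ln 2m)\big)$. So the online mixed predictions are $(\alpha+o(1))$-multicalibrated, and the only access to $\G$ is an offline search for a violated constraint. For a finite, explicitly listed $\G$, the algorithm in \cite{LNPR} converges far faster.

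\appendix

\section{Lower Bounds for Every Number of Objectives: Full Proofs}\label{app:lower}

We prove the lower bounds in parts 1 and 2 of Theorem~\ref{thm:minimax}. The game has $k$ stages of $L$ rounds. In each stage the Adversary slowly reveals one hidden bit, which costs the Learner about $\sqrt L$. The difficulty is to keep $w_A\le0$. By \eqref{eq:dual} we need a single action that is safe in all stages, and one action cannot record $k$ bits. Our action records only the current bit, together with a clock reading that earns a small credit in every earlier stage.

\subsection{Clocks}

Fix integers $B\ge2$, $r\ge1$ and $1\le k\le B^r$. Write the \emph{stages} $0,\dots,k-1$ with $r$ digits in base $B$.
\begin{itemize}
\item Let $P(t)$ be the set of nonzero stages obtained from $t$ by setting a (possibly empty) suffix of its digits to zero.
\item Let $U(s)$ be the set of stages obtained from $s$ by increasing one digit and setting all later digits to zero.
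\end{itemize}
Then $P(t)\subseteq\{1,\dots,t\}$ and $U(s)\subseteq\{s+1,\dots,k-1\}$, with $|P(t)|\le r$ and $|U(s)|\le r(B-1)$. If $s<t$, then $U(s)\cap P(t)$ has exactly one element, $i(s,t)$. It is $t$ truncated after the first digit at which $s$ and $t$ differ.

\begin{definition}[Clock]
A \emph{clock} on a finite-dimensional compact convex set $\X$ consists of linear functionals $\alpha_s$, $\zeta_s$ and $\omega_{s,i}$, for stages $s$ and $i\in U(s)$, together with points $x(t,b,\bar z)\in\X$, for stages $t$, strings $b\in\{\pm1\}^t$ and $\bar z\in[-1,1]$, such that:
\begin{enumerate}
\item[(i)] $|\alpha_s|$, $|\zeta_s|$ and $\sum_i|\omega_{s,i}|$ are each at most $3$ on $\X$.
\item[(ii)] At $x(t,b,\bar z)$ we have $\alpha_t=1$, $\zeta_t=\bar z$, and $\omega_{t,i}=0$ for all $i\in U(t)$.
\item[(iii)] At $x(t,b,\bar z)$, for every $s<t$ and with $i^*=i(s,t)$,
\[
2|\alpha_s|+|\zeta_s|+\Big|\omega_{s,i^*}-\frac{b_{i^*}}r\Big|+\sum_{i\ne i^*}|\omega_{s,i}|\le\frac1{4r}.
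\]
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:clock}
For $B=2$, the Euclidean unit ball of $\mathbb R^{3k}$ has a clock. For any $B$ and any prime $q\ge12r^3B$, the $\ell_1$ unit ball of $\mathbb R^{3q^2}$ has a clock.
\end{lemma}

\begin{proof}
In both cases write $x=(x',x'',x''')$ in three blocks of equal size.

\emph{The Euclidean ball.} Index each block by the stages. Put
\[
x(t,b,\bar z):=\frac1{\sqrt3}\Big(e_t,\ \bar ze_t,\ \frac1{\sqrt r}\sum_{i\in P(t)}b_ie_i\Big),
\qquad
\alpha_s:=\sqrt3\,x'_s,\quad\zeta_s:=\sqrt3\,x''_s,\quad\omega_{s,i}:=\sqrt{3/r}\;x'''_i .
\]
Property (i) follows from $|U(s)|\le r$ and Cauchy--Schwarz. Property (ii) is immediate, and the left side of (iii) is zero.

\emph{The $\ell_1$ ball.} We replace coordinates by nearly disjoint sets, using the designs of \cite{NW}. Index each block by $\mathbb F_q^2$. Since $k\le q^r$, we can give each stage $i$ its own polynomial of degree less than $r$. Let $S_i$ be its graph, and let $\mu_i$ be the uniform probability vector on $S_i$. Then $\mu_i(S_{i'})\le r/q$ for $i\ne i'$. For $i\in U(s)$, let $S_{s,i}$ be $S_i$ with the sets $S_{i'}$ removed, for all $i'\in(U(s)\cup P(s))\setminus\{i\}$. Write $x'(S)$ for the sum of the coordinates of $x'$ in $S$, and put
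\[
x(t,b,\bar z):=\frac13\Big(\mu_t,\ \bar z\mu_t,\ \frac1r\sum_{i\in P(t)}b_i\mu_i\Big),
\qquad
\alpha_s:=3x'(S_s),\quad\zeta_s:=3x''(S_s),\quad\omega_{s,i}:=3x'''(S_{s,i}).
\]
For fixed $s$ the sets $S_{s,i}$ are disjoint, which gives (i). The sets $S_{t,i}$ avoid every $S_{i'}$ with $i'\in P(t)$, which gives (ii).

For (iii), both $|\alpha_s|$ and $|\zeta_s|$ are at most $r/q$. Since $|U(s)\cup P(s)|\le rB$, the vector $\mu_{i^*}$ has mass at least $1-r^2B/q$ on $S_{s,i^*}$, and it has no mass on the other sets $S_{s,i}$. Every other $i'\in P(t)$ lies outside $U(s)$, so $\mu_{i'}$ has mass at most $r^2B/q$ on $\bigcup_iS_{s,i}$. There are at most $r$ such vectors in all, each with weight $1/r$. The left side of (iii) is therefore at most $3r/q+r^2B/q\le3r^2B/q\le1/(4r)$.
\end{proof}

\subsection{From a Clock to a Hard Game}

\begin{lemma}\label{lem:hard}
Suppose that $\X$ has a clock with $k$ stages and $r$ digits. Let $L\ge1$ be an integer, and assume that $k=1$ or $L\ge4r^2$. Then there is a game on $\X$ with affine losses, finite $\Y$ and $2^{2k-1}$ objectives, whose minimax regret at every horizon $T\ge kL$ is at least $k\sqrt L/220$.
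\end{lemma}

\begin{proof}
Put $\beta:=1/\lceil2\sqrt L\rceil$. Then $1/(3\sqrt L)\le\beta\le1/2$, and $\beta\le1/(4r)$ if $k>1$.

\emph{Setting up the game.} An objective is a pair $(c,z)$ of sign vectors, $c=(c_1,\dots,c_{k-1})$ and $z=(z_0,\dots,z_{k-1})$. The Adversary has a null action with zero loss. His other actions are the triples $(s,b,\sigma)$, where $s$ is a stage, $b\in\{\pm1\}^s$ and $\sigma\in\{\pm1\}$. Define
\begin{align*}
55\,\ell_{c,z}\big(x,(s,b,\sigma)\big):={}&\beta\big(1-\alpha_s(x)\big)+\sigma\big(z_s\alpha_s(x)-\zeta_s(x)\big)-\sum_{i\in U(s)}c_i\,\omega_{s,i}(x)\\
&-44\cdot1\{b\text{ is not a prefix of }c\}.
\end{align*}
By (i), the first line is at most $2+6+3=11$ in absolute value. So the losses lie in $[-1,1]$.

\emph{Bounding the AMF value.} Given $\chi$, call $b$ \emph{heavy} if it is a prefix of $c$ with $\chi$-probability at least $3/4$. The heavy strings are the prefixes of a longest one, $b^*$, which may be empty. Let $t:=|b^*|$ and $x:=x(t,b^*,\E_\chi z_t)$. We check \eqref{eq:dual} for each action $(s,b,\sigma)$.
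\begin{itemize}
\item If $b$ is not heavy, the expected penalty exceeds $44/4=11$.
\item If $b=b^*$, the first line has expectation zero by (ii).
\item If $b$ is heavy and $s<t$, let $i^*=i(s,t)\le t$. Then $\E_\chi c_{i^*}b^*_{i^*}\ge1/2$. By (iii), the first line has expectation at most $\beta+\frac1{4r}-\frac1{2r}\le0$.
\end{itemize}
Hence $w_A\le0$.

\emph{Bounding the regret.} The Adversary draws $c$ uniformly. Independently for each stage $s$, he draws a symmetric random walk that starts at $0$, has steps $\pm\beta$, is absorbed at $\pm1$, and runs for $L$ steps. He then draws $z_s\in\{\pm1\}$ with mean equal to the walk's final position. During the $L$ rounds of stage $s$ he plays $(s,(c_1,\dots,c_s),\sigma)$, where $\sigma$ is the sign of the walk's next step. He plays the null action once the walk is absorbed, and also after the last stage.

Condition on the past at a round where the walk is at $m\in(-1,1)$. The bits $c_i$ with $i\in U(s)$ are still uniform, and the penalty is zero. The walk is a martingale, so $\E\sigma=0$ and $\E[\sigma z_s]=\E[\sigma(m+\beta\sigma)]=\beta$. Whichever $x$ the Learner plays,
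\[
55\,\E\ell_{c,z}=\beta\big(1-\alpha_s(x)\big)+\beta\alpha_s(x)=\beta .
\]
By Kolmogorov's inequality, a walk is absorbed with probability at most $L\beta^2\le1/4$. The expected total loss on objective $(c,z)$ is therefore at least $\frac34kL\beta/55\ge k\sqrt L/220$.
\end{proof}

\begin{proof}[Proof of the lower bounds in parts 1 and 2 of Theorem~\ref{thm:minimax}]
For ball games, take $B=2$ and $r=\lceil\log_2T\rceil$.

For $n$-action games, take a prime $q$ between $\frac12\sqrt{n/6}$ and $\sqrt{n/6}$, and put $B=\lfloor\sqrt q\rfloor$ and $r=\lceil\ln T/\ln B\rceil$. Since $T\le\exp(n^{1/12})$, we have $r^3=o(n^{1/4})$. So $q\ge12r^3B$ once $n$ is large enough. Identify $6q^2$ of the actions with the signed basis vectors of $\mathbb R^{3q^2}$, and the rest with $0$. The mixed actions then map onto the $\ell_1$ unit ball.

In both cases $B^r\ge T$, so Lemma~\ref{lem:clock} supplies a clock for every $k\le T$. Choose
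\[
k:=\max\Big\{1,\ \min\Big\{\Big\lfloor\frac{1+\log_2d}2\Big\rfloor,\ \Big\lfloor\frac T{8r^2}\Big\rfloor\Big\}\Big\},
\qquad L:=\lfloor T/k\rfloor .
\]
Then $2^{2k-1}\le d$ and $L\ge T/(2k)$. In particular, $L\ge4r^2$ when $k>1$. Lemma~\ref{lem:hard} gives regret
\[
\Omega\big(\sqrt{kT}\big)=\Omega\big(\min\{\sqrt{T\ln d},\ T/r\}\big).
\]
Finally, $1/r=\Omega(1/\ln T)$ for ball games, and $1/r=\Omega(\min\{1,\ln n/\ln T\})$ for $n$-action games.
\end{proof}

\end{document}
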